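# Exact Convergence Rate of an Accelerated Proximal Cutting-Plane Method in Dimension Five and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Güler's accelerated proximal point algorithm, with a constant proximal parameter, for minimizing a Lipschitz convex function over a compact convex subset of $\Re^n$. The objective is replaced by a cutting-plane model that retains all cuts. We prove that the function values always converge to the minimum. With one cut per iteration, taken at the current iterate, and $n\ge5$, the worst-case error of the best of $N$ iterates has exact order $N^{-2/n}$, instead of $N^{-2}$. An additional cut at the extrapolated point and any fixed number of null steps per iteration do not restore acceleration: for $n\ge9$, the worst-case error then lies between constant multiples of $N^{-2/(n-5)}$ and $N^{-2/(n+2)}$.

**Key Words.** Nonsmooth convex optimization, accelerated proximal point method, bundle method, null steps, worst-case complexity.

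## 1. Introduction

We are concerned with the problem

$$f^*=\min\{f(x):x\in X\},\tag{1}$$

under the following standing assumption:

(A1) $f:\Re^n\to\Re$ is convex and $G$-Lipschitz, and $X$ is a nonempty compact convex set of diameter at most $D$.

For a fixed $\lambda>0$, Güler's algorithm (Ref. 1), which builds on Nesterov's extrapolation (see Ref. 2), can be written as

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\tag{2}$$

$$x_{k+1}=\operatorname{argmin}\{f(x)+(1/2\lambda)\|x-y_k\|^2:x\in X\}.\tag{3}$$

Here $x_{-1}=x_0$, $\tau_0>1$, and, for $k\ge1$,

$$\beta_k=(\tau_{k-1}-1)/\tau_k,\qquad \tau_k^2-\tau_k=\tau_{k-1}^2,\qquad\tau_k>0.\tag{4}$$

Its error after $N$ steps is $O(N^{-2})$, with no smoothness assumption. However, (3) is usually about as hard as (1).

Birge, Qi, and Wei (Ref. 3) replaced $f$ in (3) by a convex model $f_{k+1}$, in particular by the maximum of the cuts collected so far. In their Remark 4.1, they left global convergence under natural assumptions open. They also expressed the hope that such a method would be faster than the classical bundle methods, and proposed null steps as a subject for further work.

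The parameters printed in their Algorithm 4.1 switch the extrapolation off: its auxiliary sequence satisfies $v_k=y_k=x_k$, by induction. We study the version in which acceleration is present. This is their Algorithm 3.1 with exact subproblems, Güler's parameters, and their cutting-plane model (68). Eliminating $v_k$ from it gives (2) and (4).

The classical proximal bundle method with constant $\lambda$ needs $O(\epsilon^{-3})$ cuts to reach accuracy $\epsilon$, in every dimension (Refs. 4–5). Accelerated bundle methods with inner loops controlled by a test appear in Refs. 6–9. For accelerated level methods, see Ref. 10, and for the accumulation of errors in accelerated methods, see Ref. 11. The closest recent work is that of Zheng, Yin, Yang, and Wu (Ref. 12). They use one cut at $y_k$ and no inner loop, and obtain $O(N^{-2})$ when $\nabla f$ is $L$-Lipschitz and $\lambda=1/L$. To our knowledge, the rate for nonsmooth $f$, constant $\lambda$, and a bounded number of cuts per step has not been determined.

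Let $R_N$ be the supremum of $\min_{k\le N}f(x_k)-f^*$ over all problems satisfying (A1), all starting points, and all choices of subgradients. For the parameters (4) and any $\lambda,G,D>0$, we prove that

$$cN^{-2/n}\le R_N\le CN^{-2/n},\qquad n\ge5,\tag{5}$$

when one cut is added at $x_k$ in each iteration and no cut is dropped. Thus, the method converges, but its worst case requires of the order of $\epsilon^{-n/2}$ cuts. For $n\ge7$, this is worse than the classical method.

Suppose that each iteration also takes a cut at $y_k$ and performs $m$ null steps, where $m\ge0$ is any fixed integer. We then prove that

$$cN^{-2/(n-5)}\le R_N\le CN^{-2/(n+2)},\qquad n\ge9.\tag{6}$$

The exponents in (6) do not depend on $m$. The positive constants in (5) and (6) depend on $n,\lambda,G,D$, and the lower ones may also depend on $\tau_0$ and $m$.

The upper bounds combine an energy inequality with packing arguments of the kind used in polytope approximation (Refs. 13–14). The lower bounds are related to the cycles of the heavy-ball method (Refs. 15–16), and we borrow the use of roots of unity from Ref. 16. A cycle cannot defeat a method that remembers its cuts. We therefore construct an orbit that fills an $n$-dimensional region without returning too close to itself. A dimension-dependent lower bound for Kelley's method, based on a different mechanism, can be found in Ref. 2.

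Section 2 treats arbitrary increasing models that contain the cut at $x_k$. Section 3 proves (5), and Section 4 proves (6).

## 2. Model Algorithm

**Algorithm 2.1.** Model Algorithm.

Step 0. Choose $x_0\in X$. Put $x_{-1}=x_0$, $f_0\equiv-\infty$, and $k=0$.

Step 1. Choose $\beta_k\in[0,1]$ and define $y_k$ by (2).

Step 2. Take $g_k\in\partial f(x_k)$ and put $\ell_k(x)=f(x_k)+g_k^T(x-x_k)$. Choose a convex function $f_{k+1}$ with $\max\{f_k,\ell_k\}\le f_{k+1}\le f$, and compute

$$x_{k+1}=\operatorname{argmin}\{f_{k+1}(x)+(1/2\lambda)\|x-y_k\|^2:x\in X\}.\tag{7}$$

Step 3. Replace $k$ by $k+1$ and return to Step 1.

Replacing $f$ by $\lambda(f-f^*)$, we assume in the proofs of the upper bounds that $\lambda=1$ and $f^*=0$. In these proofs, $c$ and $C$ denote positive constants depending only on $n,G,D$, and $C_\eta$ may depend on $\eta$ as well. For $k\ge1$, put

$$d_k=x_k-x_{k-1},\quad u_k=y_{k-1}-x_k,\quad w_k=f_k(x_k),\quad e_k=f(x_k)-w_k,$$

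$$a_k(x)=w_k+u_k^T(x-x_k),\quad E_k=w_k+\|d_k\|^2/2,\quad W_k=a_{k+1}(x_k)-w_k.$$

We regard $E_k$ as an energy and $W_k$ as the work done by the change of model.

**Lemma 2.1.** The following statements hold for $k\ge1$.

(I) $a_k\le f_k$ on $X$, $\;-e_k\le w_k\le D\|u_k\|$, and $W_k\le e_k\le2GD$.

(II) $|E_k|\le C$, and

$$E_{k+1}+\|u_{k+1}\|^2/2\le E_k+W_k.\tag{8}$$

(III) For each $t>0$, at most $Ct^{-n/2}$ indices satisfy $e_k\ge t$.

**Proof.** (I) The inequality $a_k\le f_k$ is the optimality condition of (7). At a minimizer of (1), it gives $w_k\le D\|u_k\|$. It also gives $W_k\le f(x_k)-w_k$. The other assertions follow from $0\le f(x_k)\le GD$ and $w_k\ge\ell_0(x_k)\ge-GD$.

(II) The same bounds give $|E_k|\le C$. Since $\beta_kd_k=d_{k+1}+u_{k+1}$,

$$\|d_k\|^2\ge\|d_{k+1}\|^2+2u_{k+1}^Td_{k+1}+\|u_{k+1}\|^2.$$

Substituting $u_{k+1}^Td_{k+1}=w_{k+1}-w_k-W_k$ yields (8).

(III) We may assume that $t\le2GD$. For $j<k$,

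$$(g_k-g_j)^T(x_k-x_j)\ge f(x_k)-\ell_j(x_k)\ge e_k.$$

Hence, the points $(x_k-x_0)/D+g_k/G$ with $e_k\ge t$ have mutual distances at least $2\sqrt{t/(GD)}$. They lie in a ball of radius 2, and a comparison of volumes gives the result. □

**Theorem 2.1.** For every $n$, Algorithm 2.1 satisfies $f(x_k)\to f^*$ and $\|x_k-x_{k-1}\|\to0$.

**Proof.** By Lemma 2.1, $e_k\to0$. Also, $\sum\|u_{j+1}\|^2\le C$ over any interval of indices on which $\sum e_j\le1$.

Fix an integer $q\ge1$. Put $\delta=q^{-2}$ and $J=q(\lfloor C/\delta^2\rfloor+1)$. For large $k$, we have $\sum_{j=k-J}^{k-1}e_j\le\delta$. Therefore, $(k-J,k]$ contains consecutive indices $i+1,\dots,i+q$ at which $\|u_j\|\le\delta$.

For $1\le l\le q$, it follows that $\|d_{i+l}-\pi_ld_i\|\le l\delta$, where $\pi_l=\beta_i\cdots\beta_{i+l-1}$ is nonincreasing in $l$. Summing over $l$ gives $D\ge q\pi_q\|d_i\|-q^2\delta$. Thus, $\|d_{i+q}\|\le(D+2)/q$. By Lemma 2.1,

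$$E_k\le E_{i+q}+\delta\le\big[D+1+(D+2)^2/2\big]/q^2.$$

Hence, $\limsup E_k\le0$. Both conclusions follow from $E_k+e_k=f(x_k)+\|d_k\|^2/2$. □

To obtain rates, we compare the work with the size of the current residuals.

**Lemma 2.2.** Let $\nu\in\{n,n+2\}$ with $\nu>4$. Put $\epsilon=N^{-2/\nu}$ and $b_k=\epsilon+e_k+D\|u_k\|$. Suppose that, for $1\le k<N$, there are $h_k\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ and $\rho_k\in[0,1]$ such that

$$h_k\le2(b_k+b_{k+1}),\qquad W_k\le C(b_k+b_{k+1})\rho_k+C\rho_k^2.\tag{9}$$

Suppose also that, for every $h$ and every $\eta\in(0,1)$,

$$\sum\{\rho_k^2:h_k=h,\ \rho_k\ge\eta h\}\le C_\eta h^{2-\nu/2}.\tag{10}$$

Then, $\sum_{k=1}^Nf(x_k)^2\le CN^{1-4/\nu}$.

**Proof.** Put $B=\sum_{k=1}^Nb_k^2$ and

$$U=N^{1-4/\nu}=N\epsilon^2=\epsilon^{2-\nu/2}\ge1.$$

Summing (10) over $h$ and adding the terms with $\rho_k<\eta h_k$, we obtain

$$\sum\rho_k^2\le16\eta^2B+C_\eta U.$$

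By (9) and the inequality $b\rho\le\eta b^2+\rho^2/\eta$, this gives $\sum W_k\le C\eta B+C_\eta U$. By (8) and $\|u_1\|\le D$, a bound of the same form holds for $\sum_{k=1}^N\|u_k\|^2$.

By Lemma 2.1(III), the $j$th largest $e_k$ is at most $Cj^{-2/n}\le Cj^{-2/\nu}$. Thus, $\sum_{k=1}^Ne_k^2\le CU$. Altogether, $B\le C\eta B+C_\eta U$, and a small fixed $\eta$ gives $B\le CU$. Finally, $0\le f(x_k)\le b_k$. □

**Theorem 2.2.** If $n\ge3$, then Algorithm 2.1 satisfies

$$\Big[(1/N)\sum_{k=1}^N(f(x_k)-f^*)^2\Big]^{1/2}\le CN^{-2/(n+2)},$$

where $C$ depends only on $n,\lambda,G,D$.

**Proof.** Take $\nu=n+2$. Let $h_k$ be the least number $2^i\epsilon\ge b_{k+1}$, and put

$$\rho_k=\min\{1,\max\{W_k,0\}/h_k\}.$$

Since $W_k\le2GD$, (9) holds.

Fix $h$ and $t\in(0,1]$, and consider the indices with $h_k=h$ and $\rho_k\ge t$. The vectors

$$z_k=(a_{k+1}(x_0),Du_{k+1})/h\in\Re^{n+1}$$

have norm at most 3. For two such indices $j<k$,

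$$a_{j+1}(x_k)\le w_k=a_{k+1}(x_k)-W_k.$$

Hence, $v_k^T(z_k-z_j)\ge t/2$, where $v_k$ is the unit vector in the direction of $(1,(x_k-x_0)/D)$. The cap

$$\{z:\|z-z_k\|\le1,\ v_k^T(z-z_k)>1-t/2\}$$

therefore misses the unit ball around every earlier $z_j$.

These caps are disjoint, lie in a ball of radius 4, and have volume at least $ct^{(n+2)/2}$. So there are at most $Ct^{-\nu/2}$ such indices. Summation over dyadic $t\ge\eta h/2$ gives (10), and Lemma 2.2 applies. □

## 3. Accelerated Proximal Cutting-Plane Algorithm

**Algorithm 3.1.** This is Algorithm 2.1 with $f_{k+1}=\max\{f_k,\ell_k\}$.

We first improve the exponent in Theorem 2.2. The idea is that a steep cut receives only a small multiplier in (7), provided that steepness is measured relative to a level set.

We may assume that $X$ has dimension $n'\ge1$. For $h>0$, let $X_h=\{x\in X:f(x)\le h\}$. By John's theorem, every convex body in $\Re^{n'}$ has an affine image lying between the concentric balls of radii 1 and $n'$. Thus, there is a parametrization $x=z_h+T_hv$ of the affine hull of $X$ in which $X_h$ contains the unit ball and lies in the ball of radius $n$. Define

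$$\sigma_k(h)=h+\|T_h^Tg_k\|,\qquad \Lambda_h=1+\log_2(1+GD/h).$$

Since $\ell_k\le h$ on $X_h$, we have, for all $k$,

$$\|T_h^Tg_k\|\le h-\ell_k(z_h),\qquad h\le\sigma_k(h)\le h+GD.\tag{11}$$

**Lemma 3.1.** For $t\in(0,1]$, the number of indices with $x_k\in X_h$ and $e_k\ge t\sigma_k(h)$ is at most

$$C\big(t^{-n/2}+\Lambda_ht^{-(n-1)/2}\big).$$

**Proof.** We work in the coordinates $v$, keeping the names $x_k,g_k$ for the transformed points and slopes. We take $n'=n$, since a smaller dimension only improves the bound.

Divide the indices into at most $\Lambda_h$ classes $S\le\sigma_k(h)<2S$, where $S=h,2h,4h,\dots$. Fix a class, and put $V=\sqrt{hS}$ and $a=\sqrt{h/S}$. Consider the convex set

$$\mathcal K=\{(x,\xi):x\in X_h,\ f(x)\le V\xi\le h\}.$$

At $P_k=(x_k,f(x_k)/V)$, it has the outer unit normal $\mathbf n_k=(g_k,-V)/m_k$, where $S/\sqrt2\le m_k\le3S$. For $j<k$ in the class,

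$$(\mathbf n_j-\mathbf n_k)^T(P_j-P_k)\ge\mathbf n_j^T(P_j-P_k)=[f(x_k)-\ell_j(x_k)]/m_j\ge t/3.$$

The balls of radius $r=\sqrt t/8$ around the points $P_k+\mathbf n_k$ are therefore disjoint. With $\varphi=\operatorname{dist}(\cdot,\mathcal K)$, they lie in

$$\Sigma=\{(x,\xi):|\varphi(x,\xi)-1|\le r,\ |\xi|\le2a+r\}.$$

The function $\varphi$ is convex. A homothety of ratio $1-5r$, centered at a point where $\varphi\le1/2$, maps $\{\varphi\le1+r\}$ into $\{\varphi<1-r\}$. This shows that $\operatorname{vol}\Sigma\le Cr$.

If $a\le1/8$, the same argument applies in each slice of $\Sigma$ with $\xi$ fixed. Indeed, $(0,a)\in\mathcal K$, so $\varphi(0,\xi)\le3a+r\le1/2$. In all cases, we obtain $\operatorname{vol}\Sigma\le Cr(a+r)$.

The class thus has at most $C(ar^{-n}+r^{1-n})$ members. The values of $a$ form a geometric sequence, and summation over the classes completes the proof. □

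**Theorem 3.1.** If $n\ge5$, then Algorithm 3.1, with arbitrary $\beta_k\in[0,1]$, satisfies

$$\Big[(1/N)\sum_{k=1}^N(f(x_k)-f^*)^2\Big]^{1/2}\le CN^{-2/n},$$

where $C$ depends only on $n,\lambda,G,D$.

**Proof.** We use Lemma 2.2 with $\nu=n$. Let $h_k$ be the least number $2^i\epsilon\ge f(x_k)$ with $i\ge0$, so that $h_k\le2b_k$. Put

$$\rho_k=\min\{1,e_k/\sigma_k(h_k)\}.$$

Fix $k$ and write $h=h_k$. The optimality condition of (7) provides multipliers $\theta_0,\dots,\theta_k\ge0$ with sum 1 such that $a_{k+1}\le\sum_j\theta_j\ell_j$ on $X$. Evaluation at $x_k$ gives $W_k\le\theta_ke_k$. Evaluation at $z_h$, together with (11), gives

$$\theta_k\sigma_k(h)\le h+\sum_j\theta_j[h-\ell_j(z_h)]\le2h-a_{k+1}(z_h)\le4b_k+b_{k+1}.$$

This proves (9) when $\rho_k<1$. When $\rho_k=1$, we use $W_k\le2GD$.

Now sum the bound of Lemma 3.1, multiplied by $4t^2$, over dyadic $t\in[\eta h/2,1]$. Since $n\ge5$, the left side of (10) is at most

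$$C_\eta h^{2-n/2}\big(1+\Lambda_h^2\sqrt h\big).$$

Only values $h\le\max\{1,2GD\}$ occur, and for these $\Lambda_h^2\sqrt h\le C$. Hence, (10) holds. □

For the lower bounds, we assume that:

(A2) the sequence $\beta_k\in[0,1]$ is fixed in advance, and $1-\beta_k\le\gamma/k$ for some $\gamma$ and all $k\ge1$.

In (4), we have $1/2\le\tau_k-\tau_{k-1}\le1$, so (A2) holds with $\gamma=4$.

The next lemma constructs the orbit. Most of its steps have length of order $\omega$, it lasts for of the order of $\omega^{-n}$ steps, and its objective values stay above $\omega^2$.

**Lemma 3.2.** Suppose that (A2) holds and $n\ge4$. Let $J\ge2$ be an integer and let $\delta\in(0,1/10]$. There are an integer $K$ and a constant $c>0$ with the following property. For every sufficiently small $\omega>0$, there are an integer $T\ge c\omega^{-n}$ and, for $K-1\le k\le T+1$, points $x_k\in\Re^n$, nonincreasing numbers $\omega_k\in[\omega,\delta]$, and numbers $F_k\in[\omega^2,1]$. For $K\le k\le T$, define $y_k$ by (2) and put

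$$g_k=y_k-x_{k+1},\qquad\ell_k(x)=F_k+g_k^T(x-x_k).$$

Then, the following statements hold whenever their terms are defined.

(I) $\|x_k\|\le2$, $\|g_k\|\le3\omega_k^2$, $\ell_k(0)\le0$, and $\beta_k\ge1-\delta$ for $k\ge K$. There is a vector $v$ with $1\le\|v\|\le3$ such that $v^T(x-x_K)\le0$ for $x=0$ and for all $x=x_i$ with $i\ge K$.

(II) If $|i-j|\le J$, then $|\omega_i/\omega_j-1|\le\delta$, $\|g_i-g_j\|\le\delta\omega_i^2$, and

$$|F_i-\ell_j(x_i)-(5/2)(i-j)^2\omega_i^4|\le\delta\omega_i^4.$$

(III) If $|i-j|>J$, then $F_i-\ell_j(x_i)\ge J^2\omega_i^2\omega_j^2$.

**Proof.** The proof has five parts.

*(a) A family of tori.* Identify $\Re^2$ with $\mathbb C$, and let $\iota$ be the imaginary unit. For angles $\phi,\psi$ and $p\in\Re^{n-2}$, we define $\Psi(\phi,\psi,p)\in\Re^n$. If $n$ is even, write $p=(p^1,p^2,\zeta)\in\Re\times\Re\times\mathbb C^{(n-4)/2}$ and set

$$\Psi=\big((1+p^1)e^{\iota\psi},\ (1+p^2)e^{\iota\phi},\ \zeta e^{\iota\phi}\big).$$

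If $n$ is odd, write $p=(p^1,z,\zeta)\in\Re\times\mathbb C\times\mathbb C^{(n-5)/2}$ and set

$$\Psi=\big((1+p^1)e^{\iota\psi},\ e^{\iota\phi}+ze^{-\iota\phi},\ \zeta e^{\iota\phi},\ \operatorname{Im}(ze^{-2\iota\phi})\big).$$

On the torus $p=0$, the map $\Psi$ is injective and its full derivative is invertible. By compactness, $\Psi$ is bi-Lipschitz for $\|p\|\le r_0$, for some $r_0>0$, with angles taken modulo $2\pi$.

Put $Z(t,p)=\Psi(t,\sqrt2\,t,p)$. We have $|\sqrt2a-b|\ge1/(4|a|)$ for all integers $a\ne0$ and $b$. Consequently, there is $c_0>0$ such that, for $t\ne t'$ and $\|p\|,\|p'\|\le r_0$,

$$\|Z(t,p)-Z(t',p')\|\ge c_0\big(\min\{|t-t'|,|t-t'|^{-1}\}+\|p-p'\|\big).\tag{12}$$

The map $Z$ is affine in $p$. It satisfies $\partial_t^2Z=-HZ$, where $H$ is diagonal with entries in $\{1,2,4\}$. Write $\|x\|_H^2=x^THx$ and $Q(x)=\|x\|_H^2/2$, and let $\mathbf e$ be the first unit vector of $\Re^{n-2}$. Then,

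$$Q(Z(t,s\mathbf e))=(1+s)^2+1/2,\qquad\|\partial_tZ(t,0)\|_H^2=\|HZ(t,0)\|^2=5.\tag{13}$$

Fix an integer $L\ge\max\{J,20J/c_0\}$. We next choose $r<r_0/2$ small and $A\ge1$ large, then $K$ large, and finally $\omega$ small. The constants in $O(\cdot)$ below do not depend on $K$ or $\omega$.

*(b) The orbit.* Let $s^*\in[r/2,r]$ be a multiple of $L\omega$. By (13), there is $r'\in(0,r/n]$, independent of $\omega$, such that $Q(Z(t,p))\le3/2$ for all $t$ and all $p$ in the cube $-s^*\mathbf e-[0,r']^{n-2}$.

Define a path $\Gamma$ of unit speed as follows. Put $\Gamma(s)=-s\mathbf e$ for $s\le s^*$. After that, $\Gamma$ follows the edges of the lattice of mesh $L\omega$, row by row, and visits each lattice point of the cube once. This last part has length of order $\omega^{3-n}$. Since $\Gamma$ is a self-avoiding lattice path,

$$\|\Gamma(s)-\Gamma(s')\|\ge(1/2)\min\{|s-s'|,L\omega\}.\tag{14}$$

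Let $\bar\Gamma(s)$ be the average of $\Gamma$ over $[s-\omega^2/2,s+\omega^2/2]$. Then, $\bar\Gamma$ is 1-Lipschitz, its derivative is $2\omega^{-2}$-Lipschitz, and $\|\bar\Gamma-\Gamma\|\le\omega^2$. Also, $\bar\Gamma=\Gamma$ for $s\le r/4$.

Put $\omega_k=\max\{A/\sqrt k,\omega\}$, and let $k_1>K$ be the first index with $\omega_k=\omega$. Define $t_k,s_k$ by $t_{k_1}=s_{k_1}=0$ and

$$t_{k+1}-t_k=\omega_k,\qquad s_{k+1}-s_k=L^2\omega_k^3.$$

Set $p_k=\bar\Gamma(s_k)$ and $x_k=Z(t_k,p_k)$. These points are defined up to an index $T+1$ with $T\ge c\omega^{-n}$.

Since $|s_{K-1}|=O(K^{-1/2})$, we may assume that $\|p_k\|\le2r$ throughout. For small $r$, this gives $\|x_k\|\le2$, $Q(x_k)\ge1$, and $2\le\|Hx_k\|\le5/2$.

*(c) The slopes.* By construction and (A2),

$$0\le\omega_{k-1}-\omega_k\le2\omega_k^3/A^2,\qquad1-\beta_k\le\gamma\omega_k^2/A^2,$$

$$p_{k+1}-p_k=O(\omega_k^3),\qquad p_{k+1}-2p_k+p_{k-1}=O(\omega_k^4).$$

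For the last estimate, note that $\bar\Gamma$ bends only where $\omega_k=\omega$. Now,

$$g_k=-(x_{k+1}-2x_k+x_{k-1})-(1-\beta_k)(x_k-x_{k-1}).$$

Taylor's formula and $\partial_t^2Z=-HZ$ therefore give

$$\|g_k-\omega_k^2Hx_k\|\le C_0A^{-2}\omega_k^3+O(\omega_k^4)\le\eta\omega_k^3.\tag{15}$$

Here $C_0$ depends only on $n$ and $\gamma$. Thus, $\eta\in(0,1)$ can be made as small as we wish by the choice of $A$ and $K$.

*(d) Separation.* For $|i-j|\le L$,

$$\omega_i=\omega_j+O(\omega_j^3),\qquad x_i-x_j=(i-j)\omega_j\partial_tZ(t_j,p_j)+O(\omega_j^2).\tag{16}$$

We claim that

$$\|x_i-x_j\|_H\ge2J\omega_j,\qquad i>j+J.\tag{17}$$

For $i\le j+L$, this follows from (13) and (16), because $\sqrt5>2$. Let $i>j+L$, so that $t_i-t_j\ge L\omega_j/2$. If $t_i-t_j\le1/(L\omega_j)$, then (12) gives (17).

Suppose that $t_i-t_j>1/(L\omega_j)$. If $\omega_{i-1}\ge\omega_j/2$, then

$$s_i-s_j\ge L^2(\omega_j^2/4)(t_i-t_j)\ge L\omega_j/4.$$

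Otherwise, $\omega_j=A/\sqrt j$ and $i>4j$, so that again

$$s_i-s_j\ge3jL^2\omega_j^3/8\ge L\omega_j/4.$$

It follows that $\|p_i-p_j\|\ge L\omega_j/10$. Indeed, if $j\ge k_1$, we use (14). If $j<k_1$, the first coordinates of $\Gamma(s_i)$ and $\Gamma(s_j)$ differ by at least $\min\{s_i-s_j,r/2\}\ge L\omega_j/4$. Now (12) and the choice of $L$ give (17).

*(e) The values.* The numbers $Q_k=Q(x_k)$ decrease strictly to $3/2$ for $k\le k_1$. They are at most $3/2$ afterwards, since $Q(Z(t,\cdot))$ is convex.

Let $\Phi$ be the continuous piecewise linear function with $\Phi(0)=0$, slope $\omega^2$ on $[0,3/2]$, and slope $\omega_k^2$ on $[Q_{k+1},Q_k]$ for $k<k_1$. It is convex, and $\omega_k^2\in\partial\Phi(Q_k)$ for all $k$. Put $F_k=\Phi(Q_k)$. Then, $\omega^2\le F_k\le\omega_k^2Q_k\le1$. By (15),

$$\ell_k(0)\le-\omega_k^2Q_k+2\eta\omega_k^3\le0.$$

With $v=Hx_K$, statement (I) follows from (15), the convexity of $Q$, and $Q_i\le Q_K$.

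Next, we have the identity

$$F_i-\ell_j(x_i)=B_{ij}+(\omega_j^2/2)\|x_i-x_j\|_H^2-(g_j-\omega_j^2Hx_j)^T(x_i-x_j),\tag{18}$$

where

$$0\le B_{ij}=\Phi(Q_i)-\Phi(Q_j)-\omega_j^2(Q_i-Q_j)\le|\omega_i^2-\omega_j^2|\,|Q_i-Q_j|.$$

If $|i-j|\le J$, then $B_{ij}=O(\omega_j^5)$. Statement (II) follows from (13), (15), (16), and (18), for small $r,\eta$ and large $K$.

If $|i-j|>J$, then (17) gives $\|x_i-x_j\|_H\ge2J\max\{\omega_i,\omega_j\}$. By (15), the right side of (18) is at least $(\omega_j^2/4)\|x_i-x_j\|_H^2$. This proves (III). □

The algorithm starts at rest, so we must also bring it onto the orbit. Given a point $a$ and a vector $d$, put $\kappa_0=0$, $\kappa_{k+1}=\beta_k\kappa_k+1$, and

$$g_*=-d/\kappa_K,\qquad x_k'=a-[(\kappa_{k+1}+\dots+\kappa_K)/\kappa_K]d,\quad0\le k\le K.\tag{19}$$

Let $y_k'$ be the corresponding points (2), with $x_{-1}'=x_0'$. Then, $x_{k+1}'=y_k'-g_*$ for $k<K$. Thus, for $\lambda=1$, a single cut of slope $g_*$ brings the algorithm to $x_K'=a$, with last step $d$.

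**Theorem 3.2.** Suppose that (A2) holds, $n\ge4$, and $\lambda,G,D>0$. There is $c>0$ such that, for every $N\ge1$, some problem satisfying (A1) and some starting point give

$$f(x_k)-f^*\ge cN^{-2/n},\qquad0\le k\le N,$$

in Algorithm 3.1. The set $X$ is a ball, and $f$ is polyhedral and differentiable at $x_0,\dots,x_N$.

**Proof.** It suffices to treat $\lambda=1$, with some $G,D$ independent of $N$. Indeed, passing to the function $s^2f(x/s)/\lambda$, the set $sX$, and the parameter $\lambda$ multiplies the iterates by $s$. A small $s$ then meets any prescribed $G$ and $D$.

Apply Lemma 3.2 with $J=2$ and $\delta=1/10$. Take $\omega$ to be a small constant multiple of $N^{-1/n}$, so that $T\ge N+K+2$. Statements (II) and (III) give

$$\ell_j(x_k)<\ell_k(x_k)\quad(j\ne k),\qquad\ell_j(x_{k+1})<\ell_k(x_{k+1})\quad(j<k).\tag{20}$$

For a large $M$, use (19) with $a=x_K$ and $d=x_K-x_{K-1}+Mv$. Define

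$$\ell_*(x)=g_*^T(x-a+d/2),$$

and add $\beta_KMv^T(x-x_K)$ to $\ell_K$. By (I), this change preserves (20) and $\ell_K(0)\le0$. The added slope equals the change in $y_K$, so the relation $x_{K+1}=y_K-\nabla\ell_K$ is also preserved. Let

$$f=\max\{\ell_*,\ell_K,\dots,\ell_T\}.$$

At $x_0',\dots,x_{K-1}'$, we have $\ell_*\ge\|d\|^2/(2\kappa_K)$, which is of order $M^2$. The other pieces are at most $O(M)$ there. At $0,x_K,\dots,x_{T+1}$, we have $\ell_*=-\|d\|^2/(2\kappa_K)+O(M)$, while the other pieces are at least $-O(M)$. Hence, for some $M$ independent of $N$, the piece $\ell_*$ is strictly the largest at the first set of points and strictly the smallest at the second.

Let $X$ be a ball containing all these points, and start at $x_0'$. The first $K$ steps follow (19). For $k\ge K$, the cut at $x_k$ is $\ell_k$, by (20). The point $x_{k+1}$ minimizes $\ell_k+\|\cdot-y_k\|^2/2$. Moreover, $f_{k+1}\ge\ell_k$, with equality at $x_{k+1}$ by (20). So $x_{k+1}$ solves (7), and the algorithm follows the orbit.

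All these iterates have value at least $\omega^2$, whereas $f^*\le f(0)\le0$. The Lipschitz constant of $f$ and the radius of $X$ are bounded independently of $N$. □

**Corollary 3.1.** Under (A2), and in particular for (4), Algorithm 3.1 satisfies (5) for every $n\ge5$.

## 4. Algorithm with Null Steps

In the preceding example, only the cut at $x_k$ is active, so the method behaves like a heavy-ball iteration. One might expect a cut at $y_k$, or a few null steps, to remove the difficulty.

**Algorithm 4.1.** Fix an integer $m\ge0$, and replace Step 2 of Algorithm 2.1 by the following steps.

Step 2a. Add cuts at $x_k$ and $y_k$ to the model. Solve (7) with the current model to obtain a trial point $z_{k,0}$.

Step 2b. For $q=1,\dots,m$, add a cut at $z_{k,q-1}$ and solve (7) again, with the same center $y_k$, to obtain $z_{k,q}$.

Step 2c. Put $x_{k+1}=z_{k,m}$, and let $f_{k+1}$ be the current model.

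This is an instance of Algorithm 2.1, so Theorems 2.1 and 2.2 apply.

**Theorem 4.1.** Suppose that (A2) holds, $n\ge9$, $m\ge0$, and $\lambda,G,D>0$. There is $c>0$ such that, for every $N\ge1$, some problem satisfying (A1), some starting point, and some choice of subgradients give

$$f(x_k)-f^*\ge cN^{-2/(n-5)},\qquad0\le k\le N,$$

in Algorithm 4.1. Consequently, (6) holds.

**Proof.** As before, take $\lambda=1$. Apply Lemma 3.2 in dimension $n-5$, with $J$ large and then $\delta$ small, both depending only on $m$. Take $\omega$ to be a small multiple of $N^{-1/(n-5)}$, so that $T\ge N+K+2$.

We append five coordinates. A variable $\xi\in\Re^2$ makes the cuts at $x_k$ and $y_k$ coincide. A variable $\chi\in\Re^2$ absorbs the null steps. The last coordinate is used only to start the orbit.

*(a) A function of one variable.* If $m=0$, put $h=h_0=0$ and $c_0=0$. If $m\ge1$, fix numbers $10>\mu_1>\dots>\mu_{m+1}=9$. Put $c_m=0$, $c_0=1$, and

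$$h_0(s)=-s,\qquad h_l(s)=-s+\mu_l(s-c_l)/(1-c_l),\quad1\le l\le m.$$

Here, successively for $l=m,\dots,2$, we choose $c_{l-1}\in(c_l,1)$ so close to 1 that

$$\mu_l(c_{l-1}-c_l)/(1-c_l)>\mu_{l+1}.$$

Let $h=\max_lh_l$. For every $m\ge0$, the following properties hold.

(B1) The function $\max_{l\le q}h_l(s)+s^2/2$ is minimized at $c_q$, and $\max_{l\le q}h_l(c_q)=-c_q\ge-1$.

(B2) For $q<m$, the unique largest piece at $c_q$ is $h_{q+1}$, and $h(c_q)>8$.

(B3) $h(0)=h_0(0)=0$, $\;h\le10$ on $[0,1]$, and $h\le1/2$ on $[-1/2,0]$.

*(b) The pieces.* Let $o_k=(\cos(2\pi k/3),\sin(2\pi k/3))$ and $\xi_k=\omega_k^2o_k$. Put

$$\hat g_k=\xi_k+\beta_k(\xi_k-\xi_{k-1})-\xi_{k+1}.$$

Then, $\|\hat g_k\|\le5\omega_k^2$, and $\hat g_k/\omega_k^2-3o_k\to0$ uniformly as $\delta\to0$. For $K\le j\le T$ and $0\le l\le m$, define

$$L_{j,l}(x,\xi,\chi)=\ell_j(x)+\hat g_j^T\xi+\omega_j^4h_l(o_j^T\chi/\omega_j^2).$$

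We call the pieces with first index $j$ group $j$. All pieces are nonpositive at the origin. When several pieces of a group are largest at a query point, we select the gradient of the one with the least $l$.

Put $\tilde x_k=(x_k,\xi_k,0)$. The corresponding points (2) and the intended trial points are

$$\tilde y_k=\tilde x_{k+1}+(g_k,\hat g_k,0),\qquad z_{k,q}=(x_{k+1},\xi_{k+1},c_q\omega_k^2o_k).$$

By (B1), $z_{k,q}$ minimizes $\max_{l\le q}L_{k,l}+\|\cdot-\tilde y_k\|^2/2$. Also, $z_{k,m}=\tilde x_{k+1}$.

*(c) Comparison of the groups.* Fix $k$ with $K\le k<T$. Assign the index $i=k$ to the point $\tilde x_k$, and the index $i=k+1$ to $\tilde y_k$ and $z_{k,q}$. At each of these points, define the height of group $j$ as

$$(\max_lL_{j,l}-F_i)/\omega_k^4.$$

Suppose first that $|i-j|>J$. By Lemma 3.2(I) and (III), and because $h_l(0)\le0$,

$$\max_lL_{j,l}-F_i\le-J^2\omega_i^2\omega_j^2+C_m\omega_k^2\omega_j^2,$$

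where $C_m$ depends only on $m$. Fix $J$ so large that the right side is at most $-6\omega_k^2\omega_j^2$. These groups then have negative height, and height at most $-6$ if $j<k$.

Suppose next that $|i-j|\le J$, and write $j=k+s$. Put

$$V(s)=3\cos(2\pi s/3)-5s^2/2.$$

Thus, $V(0)=3$, $V(\pm1)=-4$, $V(\pm2)=-11.5$, and $V(s)\le-19.5$ for $|s|\ge3$. Let $\vartheta=\|g_k\|^2/\omega_k^4\ge0$. By Lemma 3.2(II), the heights are as follows, up to errors that tend to zero uniformly with $\delta$. The last row uses (B2) and (B3).

| Point | Height of group $k+s$ | For $s=0$ | For $s\ne0$ |
|---|---|---|---|
| $\tilde x_k$ | $V(s)$ | $3$ | $\le-4$ |
| $\tilde y_k$ | $V(s-1)+9\cos(2\pi s/3)+\vartheta$ | $5+\vartheta$ | $\le-1.5+\vartheta$ |
| $z_{k,q}$ | $V(s-1)+h(c_q\cos(2\pi s/3))$ | $>4$ if $q<m$ | $\le3.5$; and $\le-9.5$ if $s<0$ |

Fix $\delta$ so that all errors are below $1/10$. The selected piece at both $\tilde x_k$ and $\tilde y_k$ is then $L_{k,0}$. For $q<m$, the selected piece at $z_{k,q}$ is $L_{k,q+1}$.

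By (B1), the partial maximum $\max_{l\le q}L_{k,l}$ has height at least $-5.1$ at $z_{k,q}$. Every earlier group has height at most $-6$ there. Hence, the stored cuts do not change the trial points, and iteration $k$ produces $z_{k,0},\dots,z_{k,m}=\tilde x_{k+1}$.

*(d) The start.* Append a last coordinate $\zeta\in\Re$, equal to zero at all the preceding points. For a large $M$, use (19) with

$$a=(\tilde x_K,\beta_KM),\qquad d=(\tilde x_K-\tilde x_{K-1},-M).$$

Add the piece $\ell_*=g_*^T(\,\cdot-a-\beta_Kd/2)$. Put $M'=\beta_K\beta_{K+1}M$, and add $-M'\zeta$ to each piece of group $K+1$. Let $f$ be the maximum of all the pieces.

The points $x_k'$ with $k\le K$ and $y_k'$ with $k<K$ have the form $a-sd$, where $s\ge0$ is bounded in terms of $K$. At these points, $\ell_*\ge\beta_KM^2/(2\kappa_K)$, while the other pieces are bounded above independently of $M$ and $N$. Where $\zeta\le0$ and the other coordinates are bounded,

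$$\ell_*\le-\beta_KM^2/(2\kappa_K)+O(1).$$

Thus, for a large $M$ independent of $N$, the first $K$ iterations use only $\ell_*$ and reach $a$. The cut at $a$ is again $\ell_*$, and this piece plays no further role.

The next center is $(\tilde y_K,0)$, so iteration $K$ proceeds as in (c). The following center is $(\tilde y_{K+1},-M')$. At this point, the added term only raises group $K+1$. Its slope returns the last coordinate of every trial point to zero. From then on, $\zeta=0$ and (c) applies without change.

Let $X$ be a ball containing the origin and all these points. Every iterate with $k\le N$ has value at least $\omega^2$, while $f(0)\le0$. The Lipschitz constant and the diameter are bounded independently of $N$. Scaling as in Theorem 3.2 proves the lower bound, and Theorem 2.2 gives the upper bound in (6). □

**Remark 4.1.** In this example, the cut at $x_k$ always repeats either the cut at $y_k$ or an earlier cut. The lower bound with $m=0$ therefore also holds when cuts are taken only at $y_k$. This covers the models of Remark 4.2 in Ref. 3, combined with (4), and the full-memory iteration of Ref. 12 applied to a nonsmooth function. The constraint $x\in X$ is never needed in the examples, so the same iterates arise without it.

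**Remark 4.2.** The lower bounds concern the iterates themselves, for constant $\lambda$ and extrapolation satisfying (A2). The functions attaining them depend on $N$. They do not cover averaged outputs, restarts, or inner loops whose length is decided by a test. We have not determined the exact exponent for Algorithm 3.1 when $n\le4$, or the exact exponent in (6).
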